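# The Sample Complexity of Singular Value Projection for Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular value projection (SVP) completes a low-rank matrix by alternating a gradient step with a truncated SVD. Jain, Meka and Dhillon conjectured in 2010 that it recovers every incoherent $n\times n$ matrix of bounded rank from $O(n\log n)$ random entries. Existing guarantees are superlinear in the rank $r$ and polynomial in the condition number $\kappa$.

We determine the worst-case sample complexity of SVP up to one logarithmic factor. For $\mu$-incoherent matrices, $O(\kappa^2\mu rn\log n)$ entries give geometric convergence from the zero matrix, with the same sample used at every step. For bounded $\kappa$, this matches the information-theoretic limit up to a constant. Conversely, SVP can fail with $\Omega(\kappa^2\mu rn)$ entries, so the conjecture is false. Smoothly shrinking the retained singular values removes $\kappa$: then $O(\mu rn\log n\,(\log\log n)^4)$ entries suffice. The upper bounds combine contour expansions of the truncated SVD with a moment estimate for nested applications of the sampling operator.

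## 1 Introduction

Matrix completion is a basic model of learning from incomplete data, with uses in collaborative filtering, localization and panel data analysis. An unknown matrix $M\in\mathbb R^{n_1\times n_2}$ has rank $r$, singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and condition number $\kappa=\sigma_1/\sigma_r$. Each entry is revealed independently with probability $p$. Let $\Omega$ be the set of revealed positions, and let $P_\Omega$ set all other entries to zero.

Put $n=n_1+n_2$. For square $\mu$-incoherent matrices, every method needs order $\min\{\mu rn\log n,\ n^2\}$ entries [6]. A line of work beginning with [5, 6] has recently shown that nuclear norm minimization is order-optimal [10, 20]. At large scale, however, one usually prefers an iteration that stores only a low-rank matrix.

**Singular value projection.** Write $[B]_r$ for a best rank-$r$ approximation of $B$. SVP [11], also called iterative hard thresholding, is the iteration

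$$X_0=0,\qquad X_{t+1}=\Big[X_t-\frac{\alpha}{p}P_\Omega(X_t-M)\Big]_r. \tag{1}$$

Jain, Meka and Dhillon [11] took $\alpha=1/(1+\delta)$ with $0<\delta\le1/3$. They conjectured that, for fixed $\mu$ and $r$, a sampling rate of order $(\log n)/n$ gives geometric convergence. The conjecture places no condition on the singular values. Later analyses [7, 12] take $\alpha=1$.

**Limitations of existing analyses.** For $\alpha=1$, the update is

$$X_{t+1}=[M+\mathcal H(X_t-M)]_r,\qquad \mathcal H:=\mathrm{Id}-p^{-1}P_\Omega. \tag{2}$$

Each step thus truncates a perturbed copy of $M$. The operator $\mathcal H$ is small on a fixed incoherent matrix, but $X_t$ depends on $\mathcal H$. The standard estimate that holds uniformly over incoherent matrices gives a contraction only when $p\gtrsim\mu^2r^2/n$.

Jain and Netrapalli [12] avoided this dependence by drawing fresh samples at each step. Ding and Chen [7] analyzed (1) itself by a leave-one-out argument, using $O(\kappa^6\mu^4r^6n\log n)$ entries. Wang and Wei [19] lowered the exponents, but their bound is still superlinear in $r$. This leaves the following question.

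*How many entries does SVP need, and does the answer depend on the condition number?*

**Our contributions.**

- **Optimal dependence on rank and coherence.** SVP converges geometrically from $O(\kappa^2\mu rn\log n)$ entries, in spectral and entrywise norm (Theorem 2.1).
- **A nearly matching lower bound.** SVP can fail with $\Omega(\kappa^2\mu rn)$ entries. This refutes the conjecture of [11], already at rank two (Theorem 2.2).
- **A variant with no dependence on $\kappa$.** SVP with smooth shrinkage needs $O(\mu rn\log n\,(\log\log n)^4)$ entries and only an upper bound on the rank (Theorem 2.3).
- **A tool for reusing samples.** We control any iteration that alternates $\mathcal H$ with suitable analytic matrix maps, for all time (Proposition 3.4).

## 2 Main results

Let $M=U\Sigma V^\top$ be a compact SVD. We call $M$ *$\mu$-incoherent* if $\|U^\top e_i\|^2\le\mu r/n_1$ and $\|V^\top e_j\|^2\le\mu r/n_2$ for all $i,j$. Put

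$$\nu:=\frac{\mu r}{\min\{n_1,n_2\}}.$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms. The letters $C,c$ denote positive absolute constants, and $n\ge16$ throughout.

**Theorem 2.1 (Convergence of SVP).** *Let $M$ be $\mu$-incoherent of rank $r$, and let $p\ge C\kappa^2\nu\log n$. With probability at least $1-n^{-10}$, the iterates (1) with $\alpha=1$ satisfy, for all $t\ge0$,*

$$\|X_t-M\|\le2^{1-t}\sigma_1,\qquad \|X_t-M\|_\infty\le2^{1-t}\nu\sigma_1.$$

For bounded $\kappa$, the sampling rate matches the lower bound of [6] up to a constant. To our knowledge, this is the first such guarantee for a nonconvex method at general rank.

**Necessity of the factor $\kappa^2$.** The next result concerns sampling rates at which convex methods already recover $M$.

**Theorem 2.2 (Failure of SVP).** *Let $r$ be even, $n_1=n_2=rd$, $C\le\mu\le d$ and $\kappa\ge1$. There is a $\mu$-incoherent matrix $M$ of rank $r$ and condition number $\kappa$ with the following property. Suppose that $\alpha\in[3/4,1]$ and*

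$$C\nu\log n\le p\le c\min\{1,\kappa^2\nu\},\qquad (1-\alpha)p\le c\sqrt\nu .$$

*Then, with probability at least $1-n^{-10}$, the iterates (1) satisfy*

$$p^{-1}\|P_\Omega(X_t-M)\|_F^2\ge r\sigma_r^2\qquad\text{for every }t\ge1.$$

So even the training error stays away from zero. Take $r=2$, a large constant $\mu$, and $\kappa=n$. Then every step size in the conjecture of [11] fails throughout the range $(\log n)/n\lesssim p\lesssim n^{-1/2}$. For $\alpha=1$, failure persists until a constant fraction of the matrix is observed.

**Removing the condition number.** In the counterexample, truncation retains noise directions that are stronger than the weak signal directions. We can suppress these by shrinking small singular values. Define

$$g(x):=x\exp(-\lambda/\cosh x),\qquad \lambda:=40\log n.$$

Fix $r'\ge r$ and $\tau_0\ge\sigma_1$, and let $\tau_t=2^{-t}\tau_0$. Start from $X_0=0$. At step $t$, compute the top $r'$ singular triples $(s_i,u_i,v_i)$ of $X_t-p^{-1}P_\Omega(X_t-M)$ and set

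$$X_{t+1}=\sum_{i\le r'}\tau_t\,g(s_i/\tau_t)\,u_iv_i^\top. \tag{3}$$

**Theorem 2.3 (SVP with shrinkage).** *Let $M$ be $\mu$-incoherent of rank $r$, and let $p\ge C\nu\log n\,(\log\log n)^4$. With probability at least $1-n^{-10}$, the iterates (3) satisfy, for all $t\ge0$,*

$$\max\{\|X_t-M\|,\ \nu^{-1}\|X_t-M\|_\infty\}\le C(\log\log n)^2\,2^{-t}\tau_0.$$

**Table 1.** Sample sizes for square matrices, up to constants.

| Method | Number of entries | Fresh samples across steps |
|---|---|---|
| Stagewise SVP [12] | $\mu^4r^5n\log^3n$ | Yes |
| SVP [7] | $\kappa^6\mu^4r^6n\log n$ | No |
| SVP, Theorem 2.1 | $\kappa^2\mu rn\log n$ | No |
| SVP, Theorem 2.2 (lower bound) | $\min\{\kappa^2\mu rn,\ n^2\}$ | No |
| SVP with shrinkage, Theorem 2.3 | $\mu rn\log n\,(\log\log n)^4$ | No |

**Comparison to other nonconvex methods.** Hardt and Wootters [9] obtained logarithmic dependence on $\kappa$ at a high polynomial cost in $r$. Kelner et al. [14] use about $nr^{2+o(1)}$ entries for general incoherent matrices. For Gaussian matrix sensing, Stöger and Zhu [17] obtained linear dependence on the rank.

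The closest result is due to Cai, Lu and You [4]. They analyze Riemannian gradient and Gauss–Newton methods with a multiscale initialization. Their sample bounds are linear in $nr$ up to logarithmic factors, and they involve $\kappa$. Theorem 2.1 needs no initialization stage and loses no logarithm for bounded $\kappa$. The sample size in Theorem 2.3 does not involve $\kappa$. The general device of lowering a threshold gradually is well established [4, 12, 15].

## 3 Proof outline

For the upper bounds, we expand the iterates in powers of $\mathcal H$. Step 1 bounds each term of degree $O(\log n)$. Step 2 bounds the coefficients of these terms. Step 3 shows that the truncated expansion tracks the true iteration forever. The lower bound is a separate argument, given in Section 8.

**Symmetrization.** In Sections 3–7, we replace each $n_1\times n_2$ matrix $B$ by its dilation $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. This preserves $\|\cdot\|$ and $\|\cdot\|_\infty$ and turns $[\cdot]_r$ into $[\cdot]_{2r}$. Applying an odd function to singular values becomes applying it to eigenvalues.

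Call a real symmetric matrix *flat* if it equals $QDQ^\top$, where $D$ is diagonal and invertible and $Q$ has orthonormal columns and rows of norm at most $\sqrt\nu$. Then $M$ is flat.

Let $\delta_{ij}=\delta_{ji}$, for $i\le j\le n$, be independent Bernoulli$(p)$ variables that encode $\Omega$ on the off-diagonal blocks. Those on the diagonal blocks never affect the iterates. Put $\xi_{ij}=1-\delta_{ij}/p$, and define $\mathcal H(B)=(\xi_{ij}B_{ij})$ for all $B\in\mathbb C^{n\times n}$.

Our sampling hypotheses imply $1/n\le\nu\le p\le1$, so $\|\mathcal H(B)\|\le n^2\|B\|$. By increasing $C$, they also force $n$ to exceed any given constant.

**Step 1: Bounding nested applications of $\mathcal H$.** An *anchor* is a deterministic matrix $\Phi\Psi^*$, where $\Phi,\Psi\in\mathbb C^{n\times n}$ have spectral norm at most $1$ and rows of norm at most $\sqrt\nu$. For $\|B\|\le1$ and $Q$ as above, both $QBQ^\top$ and $\nu B$ are anchors, when $B$ has the appropriate size.

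We define words recursively.

- A *word* is a nonempty product of letters. It is *anchored* if one of these letters is an anchor.
- A *letter* is either an anchor or $\mathcal H(W)$ for an anchored word $W$.

The *degree* of a word is the total number of occurrences of $\mathcal H$. For example, if the $A_i$ are anchors, then $\mathcal H\big(\mathcal H(A_1)A_2\mathcal H(A_3)\big)$ is a word of degree three.

An *average* of objects of a given type means an element of their closed convex hull. All the relevant spaces are finite-dimensional, because $\xi$ takes finitely many values. Anchors are closed under scalars of modulus at most one. Hence a deterministic combination or integral of words with total absolute coefficient at most $b$ is $b$ times an average.

**Lemma 3.1 (Words are small).** *Let $L\ge1$ be an integer, $0<\theta\le1$ and $p\ge512L\nu/\theta^2$. Let $F$ be an average of words of degree $m\le L+1$. With probability at least $1-2n^52^{-L}$, we have $\|F\|\le\theta^m$ and, if the words are anchored, $\|F\|_\infty\le\nu\theta^m$.*

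Candès and Tao [6] used moments to bound chains of sampling operators under a stronger incoherence assumption. Lemma 3.1 allows arbitrary branching and needs only row-norm bounds. Tree expansions of iterative algorithms also appear in the analysis of message passing [2].

**Step 2: Expanding the update along a contour.** An *anchored form* of order $s\ge0$ is a map

$$(E_1,\dots,E_s)\mapsto B_0E_1B_1\cdots E_sB_s,$$

where each $B_l$ is an anchor or the identity, and at least one is an anchor. Below, $T_s$ always denotes an average of such forms, and $T_s(E):=T_s(E,\dots,E)$.

**Lemma 3.2 (Truncation).** *Let $A$ be flat of rank $k\ge1$, with smallest nonzero singular value $\sigma$ and range projector $P$. There are $T_s$ such that, for real symmetric $E$ with $\|E\|\le\sigma/12$,*

$$[A+E]_k-A=\sum_{s\ge1}9(6/\sigma)^{s-1}T_s(E).$$

*The linear term is $\Pi_A(E):=PE+EP-PEP$. The remaining terms have total norm at most $108\|E\|^2/\sigma$.*

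**Lemma 3.3 (Shrinkage).** *There is $\beta$ with $1\le\beta\le C(\log\log n)^2$ for which the following holds. For every flat $A$, there are $T_s$ such that, for real symmetric $E$ with $\|E\|<1/3$,*

$$g(A+E)-A-g(E)=\sum_{s\ge0}\beta\,3^{s+1}T_s(E).$$

Contour expansions are classical [13]. Tran, Vishnoi and Vu [18] use the contour representation to bound spectral-norm perturbations of truncations and of truncated analytic functions. Here we also need every term to contain an anchor, so that $\mathcal H$ can be applied to it again.

**Step 3: Bootstrapping to the true iteration.** Call a map $G$ *$w$-regular* if, for complex $E$ with $\|E\|\le w$,

$$G(E)=\sum_{s\ge0}a_sw^{-s}T_s(E),\qquad a_s\ge0,\quad\sum_sa_s\le1. \tag{4}$$

**Proposition 3.4 (Regular iterations stay bounded).** *Let $0<w\le1$, and let $Z_0$ be an anchor. Let $G_0,G_1,\dots$ be deterministic $w$-regular maps, with $G_{t+1}\ne G_t$ for at most $n^2$ values of $t$. Suppose $p\ge C\nu w^{-2}\log n$. With probability at least $1-n^{-10}$, every sequence $(Z_t)$ that starts at $Z_0$ and obeys*

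$$\|\mathcal HZ_t\|\le w/2\quad\Longrightarrow\quad\|Z_{t+1}-G_t(\mathcal HZ_t)\|\le n^{-15} \tag{5}$$

*satisfies $\|Z_t\|\le2$ and $\|Z_t\|_\infty\le2\nu$ for all $t$.*

A direct estimate of the truncation error would lose a power of $n$ at every iteration. We instead expand the linearized dynamics as well. This leads to an inequality in which the unknown quantity reappears on the right with a small coefficient, as in the bootstrapping lemma of [18]. The power of $n$ is then lost only once.

## 4 Proofs of Theorems 2.1 and 2.3

We first deduce the upper bounds from the statements of Section 3, which are proved in Sections 5–7. Note that $2\Pi_A$ is $w$-regular whenever $A$ is flat and $w\le1/6$.

### 4.1 Proof of Theorem 2.1

Put $\tau_t=2^{-t}\sigma_1$, $A_t=M/\tau_t$ and $Z_t=(X_t-M)/\tau_t$. Then $Z_0=-M/\sigma_1$ is an anchor, and (2) becomes

$$Z_{t+1}=2\big([A_t+\mathcal HZ_t]_{2r}-A_t\big).$$

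The smallest nonzero singular value of $A_t$ is $2^t/\kappa$. Set $w=1/(36\kappa)$.

For $t\le16\log_2n$, let $G_t$ be twice the series of Lemma 3.2 for $A_t$. It is $w$-regular because $18w\sum_{s\ge1}(6\kappa w)^{s-1}\le1$. Condition (5) holds with zero error.

For larger $t$, let $G_t=2\Pi_M$. By Lemma 3.2, the error in (5) is at most $216(w/2)^2\kappa2^{-t}\le n^{-15}$.

The sequence $(G_t)$ changes $O(\log n)$ times, so Proposition 3.4 gives the theorem. ∎

### 4.2 Proof of Theorem 2.3

Put $b=12\beta$, $w=1/(6b)$, $A_t=M/\tau_t$ and $Z_t=(X_t-M)/(b\tau_t)$. Again $Z_0$ is an anchor. From $\cosh1\le2$ and $|x-g(x)|\le\lambda|x|/\cosh x$, we have

$$|g(x)|\le n^{-20}\ \text{ for }|x|\le1,\qquad |g(x)-x|\le n^{-20}\ \text{ for }|x|\ge n^{20}-1. \tag{6}$$

Suppose $E=\mathcal HZ_t$ has norm at most $w/2$, so that $\|bE\|\le1/12$. By Weyl's inequality, the eigenvalues of $A_t+bE$ discarded in (3) have modulus at most $1/12$. Hence

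$$\Big\|Z_{t+1}-\tfrac2b\big(g(A_t+bE)-A_t\big)\Big\|\le n^{-20}. \tag{7}$$

Call $t$ *active* if $A_t$ has a singular value in $[n^{-20},n^{20}]$.

*Active times.* Take the forms of Lemma 3.3 for $A_t$, and define

$$G_t(E)=\tfrac2b\sum_{s\ge0}\beta3^{s+1}T_s(bE).$$

This map is $w$-regular, since $(6\beta/b)\sum_s2^{-s}=1$. Also $\|g(bE)\|\le n^{-20}$ by (6). Thus (7) implies (5).

*Inactive times.* Split $A_t=A'+A''$ according to whether the singular values are above $n^{20}$ or below $n^{-20}$. Put $E'=A''+bE$, so $\|E'\|\le1$. By (6), Weyl's inequality and Lemma 3.2,

$$g(A'+E')=[A'+E']_{\operatorname{rank}A'}+O(n^{-20})=A'+\Pi_{A'}(E')+O(n^{-20})$$

in spectral norm, where $\Pi_0=0$. Since $\Pi_{A'}(A'')=0$, (7) gives $Z_{t+1}=2\Pi_{A'}(E)+O(n^{-20})$. So (5) holds with $G_t=2\Pi_{A'}$.

There are $O(r\log n)$ active times, and $G_t=G_{t+1}$ when both times are inactive. Proposition 3.4 therefore applies. Since $w^{-2}\le C(\log\log n)^4$, the theorem follows. ∎

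## 5 Estimating words: proof of Lemma 3.1

### 5.1 Sums over a cycle of anchors

The following estimate keeps the cancellation in sums over indices. Related factorization arguments appear in [3, 16].

**Lemma 5.1.** *Let $A_1,\dots,A_S$ be anchors, and partition $\{1,\dots,S\}$ into $v$ classes. Then*

$$\Big|\sum_i\prod_{s=1}^S(A_s)_{i_si_{s+1}}\Big|\le n\,\nu^{S-v},$$

*where $i_{S+1}=i_1$ and the sum is over all $i\in[n]^S$ that are constant on each class.*

*Proof.* Write $A_s=\Phi_s\Psi_s^*$, and put $V_s(j)=\Psi_{s-1}^*e_je_j^\top\Phi_s$ with $\Psi_0=\Psi_S$. The sum is the trace of

$$V=\sum_iV_1(i_1)\cdots V_S(i_S).$$

Give each class of size at least two its own auxiliary tensor factor $\mathbb C^n$. Assign an operator to each position $s$ as follows.

| Place of $s$ in its class | Operator | Norm at most |
|---|---|---|
| Only element | $\sum_jV_s(j)=\Psi_{s-1}^*\Phi_s$ | $1$ |
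| First | $\sum_jV_s(j)\otimes e_j^\top$ | $\sqrt\nu$ |
| Intermediate | $\sum_jV_s(j)\otimes e_je_j^\top$ | $\nu$ |
| Last | $\sum_jV_s(j)\otimes e_j$ | $\sqrt\nu$ |

The second bound holds because

$$\sum_jV_s(j)V_s(j)^*=\Psi_{s-1}^*\operatorname{diag}\big(\|e_j^\top\Phi_s\|^2\big)\Psi_{s-1}\preceq\nu I.$$

The fourth is symmetric, and the third follows from $\|V_s(j)\|\le\nu$.

Tensor the operator at $s$ with the identity on the factors of all other classes that begin before $s$ and end after it. The ordered product of the resulting operators is $V$, because each auxiliary factor forces the indices in its class to agree. A class of size $k$ contributes at most $\nu^{k-1}$ to the product of the norms. Hence $\|V\|\le\nu^{S-v}$. ∎

### 5.2 Expected traces

**Lemma 5.2.** *Let $W$ be a word of degree $m\ge1$. Let $q\ge1$ be an integer, put $N=2qm$, and assume $N\nu\le p$. Then*

$$\mathbb E\|W\|^{2q}\le n^2(64N\nu/p)^{N/2}.$$

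*If $W$ is anchored, then also $\mathbb E|W_{ab}|^{2q}\le n^3\nu^{2q}(64N\nu/p)^{N/2}$ for all $a,b$.*

*Proof.* We first bound $\mathbb E\operatorname{tr}W'$ for an arbitrary word $W'$ of degree $N$.

*Chords.* List all anchors of $W'$, at every depth, from left to right as $A_1,\dots,A_S$. To an occurrence of $\mathcal H$ enclosing $A_k,\dots,A_{l-1}$, associate the *chord* $\{k,l\}$. Induction on the word gives

$$W'_{i_1i_{S+1}}=\sum_{i_2,\dots,i_S}\ \prod_{s=1}^S(A_s)_{i_si_{s+1}}\prod_{\text{chords }\{k,l\}}\xi_{i_ki_l}. \tag{8}$$

The $N$ chords form a forest on $\{1,\dots,S+1\}$. Indeed, a cycle would give a linear dependence among the vectors $e_l-e_k=\sum_{k\le s<l}(e_{s+1}-e_s)$. Take an outermost chord with a nonzero coefficient. Its argument is anchored, so it encloses some $A_s$ that no chord nested inside it encloses. The corresponding term $e_{s+1}-e_s$ cannot cancel, a contradiction.

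The forest has $S+1-N$ components. Taking the trace identifies positions $1$ and $S+1$. We may also identify positions whose indices agree in every nonzero term of the trace. Let $\ell$ be the number of components after these identifications, so $\ell\le S+1-N$.

*Cumulants.* Let $\gamma_k$ be the $k$th cumulant of $\xi_{11}$, so $\gamma_1=0$. The $k$th cumulant of a Bernoulli$(p)$ variable is $\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,p^{|\pi|}$, summed over partitions of $[k]$. There are at most $2^kk!$ ordered partitions of $[k]$. Therefore $|\gamma_k|\le2^kk!\,p^{1-k}$.

By independence and the moment–cumulant formula, the product of the $\xi$'s in (8) has expectation

$$\sum_\pi\prod_{B\in\pi}\gamma_{|B|}\,\mathbf 1\{\text{all chords in }B\text{ carry the same unordered index pair}\}.$$

Here $\pi$ ranges over partitions of the chords without singletons, so $|\pi|\le N/2$. Different blocks are not required to carry different pairs.

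For a block $B$, fix the orientation of one chord and consider the $2^{|B|-1}$ orientations of the others. The indicator above equals the sum, over these orientations, of the indicators that the ordered pairs agree, minus $2^{|B|-1}-1$ times the indicator that all endpoint indices agree. The absolute coefficients in this decomposition total at most $2^{|B|}$.

Each resulting term identifies positions so that every block becomes a single edge or loop. The quotient graph has at most $|\pi|$ distinct edges and at most $\ell$ components. It therefore has $v\le|\pi|+\ell$ vertices. By Lemma 5.1, its index sum has modulus at most $n\nu^{S-|\pi|-\ell}$. Thus

$$|\mathbb E\operatorname{tr}W'|\le n\nu^{S-N-\ell}\,4^N\sum_\pi(\nu/p)^{N-|\pi|}\prod_{B\in\pi}|B|!.$$

Counting partitions into $j$ nonempty ordered lists gives

$$\sum_{|\pi|=j}\prod_{B\in\pi}|B|!\le\frac{N!}{j!}\binom{N-1}{j-1}\le N^{N-j}\binom{N-1}{j-1}.$$

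Since $j\le N/2$ and $N\nu/p\le1$, we conclude that

$$|\mathbb E\operatorname{tr}W'|\le n\nu^{S-N-\ell}(64N\nu/p)^{N/2}. \tag{9}$$

*The spectral bound.* Adjoints of words are words. Apply (9) to $W'=(WW^*)^q$, using $\ell\le S+1-N$ and $\nu^{-1}\le n$.

*The entrywise bound.* Apply (9) to

$$W'=\big(W\,(\nu e_be_b^\top)\,W^*(\nu e_ae_a^\top)\big)^q,$$

whose trace is $\nu^{2q}|W_{ab}|^{2q}$. Consider the $4q$ endpoints of the copies of $W$ and $W^*$, together with position $S+1$. Any two are separated by an anchor that no chord encloses, so they lie in different components of the forest. In every nonzero term, $2q+1$ specified positions among them carry the index $a$, and the other $2q$ carry $b$. Identifying each group gives $\ell=S-N-4q+2$. The prefactor in (9) is then $n\nu^{4q-2}\le n^3\nu^{4q}$, as required. ∎

### 5.3 Completing the proof

For $m=0$, a word is a product of anchors, and both bounds hold deterministically.

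For $1\le m\le L+1$, take $q=\lceil L/m\rceil$. Then $L\le qm\le2L$, so $N\le4L$ and $64N\nu/p\le\theta^2/2$. By convexity, the bounds of Lemma 5.2 extend to averages. Markov's inequality gives

$$\Pr(\|F\|>\theta^m)\le n^22^{-L},\qquad \Pr(|F_{ab}|>\nu\theta^m)\le n^32^{-L},$$

the latter in the anchored case. A union bound over $a,b$ proves Lemma 3.1. ∎

## 6 Contour expansions: proofs of Lemmas 3.2 and 3.3

For a flat matrix $A=QDQ^\top$, split the resolvent as

$$R(\zeta):=(\zeta-A)^{-1}=\zeta^{-1}I+Q\big[(\zeta-D)^{-1}-\zeta^{-1}I\big]Q^\top. \tag{10}$$

Suppose $\zeta$ is at distance at least $\eta$ from $0$ and from the spectrum of $A$. Then the second summand is $2/\eta$ times an anchor. Substituting (10) into $R(ER)^s$ produces the term $\zeta^{-s-1}E^s$, together with anchored forms of total absolute coefficient at most $(3/\eta)^{s+1}$.

**Proof of Lemma 3.2.** By Weyl's inequality, the circle $|\zeta|=\sigma/2$ encloses exactly the eigenvalues of $A+E$ that truncation discards. Hence

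$$[A+E]_k-A=E-\frac1{2\pi\mathrm i}\oint\zeta(\zeta-A-E)^{-1}d\zeta=E-\sum_{s\ge0}\frac1{2\pi\mathrm i}\oint\zeta R(ER)^s\,d\zeta.$$

Inside the circle, $R$ equals $(I-P)/\zeta$ plus a holomorphic function. The $s=0$ integral therefore vanishes, and the linear term is $E-(I-P)E(I-P)=\Pi_A(E)$.

Now use (10) with $\eta=\sigma/2$. The terms $\zeta^{-s-1}E^s$ contribute only for $s=1$, where they cancel the leading $E$. The anchored forms of order $s$ have total coefficient at most

$$(\sigma/2)^2(6/\sigma)^{s+1}=9(6/\sigma)^{s-1}.$$

Summing over $s\ge2$, with $\|T_s(E)\|\le\|E\|^s$, gives the remainder bound. ∎

**Proof of Lemma 3.3.** Put $h(\zeta)=\zeta-g(\zeta)$. For $\zeta=x+\mathrm iy$ with $|y|\le1$, we have $\operatorname{Re}\cosh\zeta=\cosh x\cos y\ge e^{|x|}/4$. So $h$ is holomorphic on a neighborhood of this strip. Since $|1-e^{-u}|\le\min\{2,|u|\}$ for $\operatorname{Re}u\ge0$,

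$$|h(\zeta)|\le(|x|+1)\min\{2,\ 4\lambda e^{-|x|}\}.$$

Let $\Gamma$ be the positively oriented boundary of the strip. Then

$$\beta:=\max\Big\{1,\ \frac1{2\pi}\int_\Gamma|h(\zeta)|\,|d\zeta|\Big\}\le C(\log\lambda)^2.$$

Apply Cauchy's formula on long rectangles. The vertical sides contribute nothing in the limit, so

$$h(A+E)=\sum_{s\ge0}\frac1{2\pi\mathrm i}\int_\Gamma h(\zeta)R(ER)^s\,d\zeta.$$

Use (10) with $\eta=1$. The terms $\zeta^{-s-1}E^s$ contribute $h(E)$ in total. The anchored forms of order $s$ have total coefficient at most $\beta3^{s+1}$. Finally, $g(A+E)-A-g(E)=h(E)-h(A+E)$. ∎

## 7 From the expansion to the iteration: proof of Proposition 3.4

Set $L=\lceil30\log_2n\rceil$, $\rho=w/4$ and $\theta=w/8$. The hypothesis of Lemma 3.1 holds. Also $w\ge n^{-1/2}$, because $p\le1$.

### 7.1 The formal iteration

Let $\mathsf F=\sum_mF_mz^m$ be a formal series with random matrix coefficients. Let $b_m$ be the least $b\ge0$ such that $F_m$ is $b$ times an average of words of degree $m$. The *weight* of $\mathsf F$ is $\sum_m\rho^mb_m$. Its *anchored weight* is defined in the same way using anchored words. Both are subadditive, and the definition of words gives two further rules.

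- If $\mathsf F$ has anchored weight at most $b$, then $z\mathcal H\mathsf F$ has weight at most $\rho b$.
- The anchored weight of $T_s(\mathsf F^1,\dots,\mathsf F^s)$ is at most the product of the weights of its arguments.

For each matrix $B=\nu e_ae_b^\top$ and all $0\le u\le t$, define

$$\mathsf Z_0=Z_0,\qquad \mathsf Z_{t+1}=G_t(z\mathcal H\mathsf Z_t),$$

$$\mathsf Y_{u,u}=B,\qquad \mathsf Y_{t+1,u}=G_t'(z\mathcal H\mathsf Z_t)[z\mathcal H\mathsf Y_{t,u}],$$

where $G_t'$ is the derivative of $G_t$. These compositions are well defined, since $z\mathcal H\mathsf Z_t$ has no constant term.

By (4) and induction, $\mathsf Z_t$ has anchored weight at most $1$. Since $\sum_sa_s\,s4^{-s}\le1/4$, the series $\mathsf Y_{t,u}$ has anchored weight at most $4^{u-t}$. It is also divisible by $z^{t-u}$.

### 7.2 One event for all times

Apply Lemma 3.1 to every coefficient of degree at most $L+1$ in

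$$\mathsf Z_t,\qquad z\mathcal H\mathsf Z_t,\qquad \mathsf Y_{t,u},\qquad z\mathcal H\mathsf Y_{t,u}.$$

Each nonzero coefficient is normalized by its least value $b_m$, using anchored words for $\mathsf Z_t$ and $\mathsf Y_{t,u}$.

Only polynomially many distinct coefficients occur. To see this, let $G_t$ be the constant map $Z_0$ for $t<0$. By induction on $m$, the coefficient of $z^m$ in $\mathsf Z_t$ is determined by $G_{t-m-1},\dots,G_{t-1}$. The coefficient in $\mathsf Y_{t,u}$ is determined by these maps, $B$ and $t-u$, and it vanishes if $t-u>m$. The sequence $(G_t)$ has $O(n^2L)$ distinct windows of length $L+2$. Hence there are $O(n^4L^3)$ distinct coefficients, and all the bounds hold together with probability at least $1-n^{-10}$.

Work on this event. Let $\widehat Z_t(z)$ and $\widehat Y_{t,u}(z)$ be the truncations at degree $L$. Since $2\theta=\rho$, for $|z|\le2$ we have

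$$\|\widehat Z_t\|\le1,\qquad \|\widehat Z_t\|_\infty\le\nu,\qquad \|z\mathcal H\widehat Z_t\|\le w/4, \tag{11}$$

$$\|\widehat Y_{t,u}\|\le4^{u-t},\qquad \|z\mathcal H\widehat Y_{t,u}\|\le4^{u-t}w/4.$$

The function $\widehat Z_{t+1}(z)-G_t(z\mathcal H\widehat Z_t(z))$ is holomorphic and bounded by $2$ on this disc. It vanishes to order $L+1$ at zero. From now on, evaluate all truncations at $z=1$. The Schwarz lemma gives

$$\|\widehat Z_{t+1}-G_t(\mathcal H\widehat Z_t)\|\le2^{-L}\le n^{-30}. \tag{12}$$

Put $J_t(\cdot)=G_t'(\mathcal H\widehat Z_t)[\mathcal H(\cdot)]$. By (4), $\|G_t'(E)[H]\|\le\|H\|/w$ when $\|E\|\le w/4$. The same argument therefore gives

$$\|\widehat Y_{t+1,u}-J_t\widehat Y_{t,u}\|\le n^{-30}4^{u-t-1}. \tag{13}$$

### 7.3 Linear stability

Let $K_{t,u}=J_{t-1}\cdots J_u$, with $K_{t,t}=\mathrm{Id}$. Let $\widehat K_{t,u}$ be the linear map sending each $B=\nu e_ae_b^\top$ to the corresponding $\widehat Y_{t,u}$.

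We measure linear maps in the norm induced by the spectral norm. This norm is at most $n^2/\nu\le n^3$ times the largest norm of the image of such a $B$. Put $D_{v,u}=\widehat K_{v,u}-J_{v-1}\widehat K_{v-1,u}$. The bound on $\widehat Y_{t,u}$ and (13) give

$$\|\widehat K_{t,u}\|\le n^34^{u-t},\qquad \|D_{v,u}\|\le n^{-27}4^{u-v}.$$

Telescoping yields

$$K_{t,u}=\widehat K_{t,u}-\sum_{v=u+1}^tK_{t,v}D_{v,u}.$$

Sum the norms over $u\le t$. The finite quantity $\Lambda_t:=\sum_{u=0}^t\|K_{t,u}\|$ satisfies

$$\Lambda_t\le\tfrac43n^3+\tfrac13n^{-27}\Lambda_t,\qquad\text{so}\qquad\Lambda_t\le2n^3. \tag{14}$$

### 7.4 Nonlinear stability

Let $(Z_t)$ obey (5), and put $\Delta_t=Z_t-\widehat Z_t$, so $\Delta_0=0$. We show by induction that $\|\Delta_t\|\le n^{-10}$.

Assume this for all $u\le t$. Then $\|\mathcal H\Delta_u\|\le n^{-8}\le w/4$. Together with (11), this gives $\|\mathcal HZ_u\|\le w/2$, so (5) applies.

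If $E$ and $E+H$ both have norm at most $w/2$, then (4) and Taylor's formula give

$$\|G_u(E+H)-G_u(E)-G_u'(E)[H]\|\le\sum_{s\ge2}a_s\binom s2 2^{2-s}\frac{\|H\|^2}{w^2}\le\frac{2\|H\|^2}{w^2}.$$

For $H=\mathcal H\Delta_u$, this is at most $2n^{-15}$. Combining it with (5) and (12), we get $\Delta_{u+1}=J_u\Delta_u+\epsilon_u$ with $\|\epsilon_u\|\le4n^{-15}$. By (14),

$$\|\Delta_{t+1}\|=\Big\|\sum_{u=0}^tK_{t+1,u+1}\epsilon_u\Big\|\le8n^{-12}\le n^{-10}.$$

This closes the induction. The proposition now follows from (11) and $\nu\ge1/n$. ∎

## 8 Failure on ill-conditioned matrices: proof of Theorem 2.2

We return to undilated matrices and write $\Delta_t=X_t-M$. We show that an energy of two consecutive iterates never increases, and that the first step makes it negative. Similar energies are used for parallel threshold networks [8].

### 8.1 A monotone energy

Define the symmetric function

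$$\mathcal E(\Delta,\Delta')=\|\Delta-\Delta'\|_F^2+\frac{2\alpha}{p}\langle P_\Omega\Delta,P_\Omega\Delta'\rangle.$$

It differs from $\|\Delta'-\Delta+\frac\alpha pP_\Omega\Delta\|_F^2$ by a quantity independent of $\Delta'$. Hence $\Delta_{t+1}$ minimizes $\mathcal E(\Delta_t,\Delta')$ subject to $\operatorname{rank}(M+\Delta')\le r$. By symmetry,

$$\mathcal E(\Delta_{t+1},\Delta_{t+2})\le\mathcal E(\Delta_{t+1},\Delta_t)=\mathcal E(\Delta_t,\Delta_{t+1}).$$

Completing the square also gives $\mathcal E(\Delta,\Delta')\ge-p^{-2}\|P_\Omega\Delta\|_F^2$. Therefore, for every matrix $X'$ of rank at most $r$ and every $t\ge1$,

$$p^{-2}\|P_\Omega\Delta_t\|_F^2\ge-\mathcal E(\Delta_1,X'-M). \tag{15}$$

### 8.2 The instance

Here $\nu=\mu/d$. Let $v=d^{-1/2}\mathbf 1\in\mathbb R^d$. Let $u\in\mathbb R^d$ be a unit vector with $u_1^2=\nu$ and all other entries equal, so $u_i^2\le1/d$ for $i\ge2$.

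Let $M$ be block diagonal, with $r/2$ blocks $uv^\top$ and $r/2$ blocks $\kappa^{-1}vv^\top$. Write $M=M_1+M_2$ for these two parts. Then $M$ is $\mu$-incoherent, $\sigma_1=1$ and $\sigma_r=1/\kappa$. Call the first row of each block $uv^\top$ *heavy*.

Put $s=\sqrt{\nu/p}\le1$ and $\varepsilon=1/100$. For small $c$, the hypotheses give $\kappa^{-1}\le\sqrt c\,s\le\varepsilon s/2$.

Since $pd\ge C\mu\log n$, Theorem A.2 and the Chernoff bound show that the following hold with probability at least $1-n^{-10}$.

- Every diagonal $d\times d$ block of $(\xi_{ij})$ has norm at most $C_0\sqrt{d/p}$, for an absolute constant $C_0$.
- Every heavy row has between $pd/2$ and $2pd$ observed entries in its block.

Let $\widetilde M=p^{-1}P_\Omega M$. Its heavy rows have norm between $s/\sqrt2$ and $\sqrt2s$. Write $\widetilde M-M=H+N$, where $H$ consists of the heavy rows of this difference. These rows have disjoint supports, so $\|H\|\le(\sqrt2+\sqrt p)s$.

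Each block of $N$ is a block of $(\xi_{ij})$ multiplied on both sides by diagonal matrices of norm at most $d^{-1/2}$. Because $\mu\ge C$,

$$\|N\|\le\frac{C_0}{\sqrt{pd}}=\frac{C_0s}{\sqrt\mu}\le\varepsilon s.$$

Similarly, $\|p^{-1}P_\Omega M_2\|\le\kappa^{-1}(1+\varepsilon s)\le\varepsilon s$.

### 8.3 The energy becomes negative

The matrix $M_1+H$ has rank at most $r$. Therefore

$$\|[\widetilde M]_r-\widetilde M\|\le\|M_2+N\|\le2\varepsilon s.$$

Since $X_1=\alpha[\widetilde M]_r$, it follows that $\|\Delta_1\|\le\eta:=1-\alpha+2s$.

Let $B$ be the restriction of $P_\Omega\Delta_1$ to the heavy rows. We have $P_\Omega(\alpha\widetilde M-M)=(\alpha-p)\widetilde M$. So each heavy row of $B$ has norm at least $(\alpha-p)s/\sqrt2-2\varepsilon s\ge s/4$, and $\|B\|_F^2\ge rs^2/32$.

Take $X'=M_1-B$, which has rank at most $r$. Then

$$\mathcal E(\Delta_1,X'-M)=\|\Delta_1+M_2+B\|_F^2-2\alpha\langle\Delta_1,p^{-1}P_\Omega M_2\rangle-\frac{2\alpha}p\|B\|_F^2.$$

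Since $\Delta_1$ has rank at most $2r$, we have $\|B\|_F\le\|\Delta_1\|_F\le\sqrt{2r}\,\eta$. Also $\|M_2\|_F\le\sqrt r\,\eta$. So the first term is at most $15r\eta^2$. The second has modulus at most $4r\eta\varepsilon s\le r\eta^2$.

The hypotheses give $\eta\le(c+2\sqrt c)s/\sqrt p$. For small $c$, we obtain

$$\mathcal E(\Delta_1,X'-M)\le16r\eta^2-\frac{3rs^2}{64p}\le-\frac{rs^2}{32p}.$$

By (15), $p^{-1}\|P_\Omega\Delta_t\|_F^2\ge rs^2/32\ge r\sigma_r^2$ for every $t\ge1$. ∎

## 9 Conclusion and future work

The conjecture of Jain, Meka and Dhillon is false, and the obstruction is the condition number. With step size $1/p$, the worst-case sample complexity of SVP is $\min\{\kappa^2\mu rn,\ n^2\}$ up to one logarithm. SVP is order-optimal on well-conditioned matrices, and smooth shrinkage makes it nearly optimal on all incoherent matrices.

Several questions remain. Together with [6], our bounds leave a gap between the factors $\kappa^2+\log n$ and $\kappa^2\log n$. We do not know whether the $\log\log n$ factors in Theorem 2.3 can be removed. Our convergence theorems cover noiseless observations and $\alpha=1$. Noisy observations, damped steps and factorized methods would require extensions of Proposition 3.4.

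## Appendix A. Standard bounds used in the proofs

**Theorem A.1 (Weyl; Eckart–Young–Mirsky).** *Adding $E$ to a matrix changes each ordered singular value by at most $\|E\|$. The same holds for ordered eigenvalues when both matrices are symmetric. The truncated SVD $[B]_k$ is a closest matrix of rank at most $k$ to $B$, in both spectral and Frobenius norm.*

**Theorem A.2 ([1, Corollary 3.12 and Remark 3.13], applied to the dilation).** *Let $\Xi$ be a $d\times d$ matrix with independent centered entries of variance at most $v$ and modulus at most $b$. Then, for all $x\ge0$,*

$$\Pr\big(\|\Xi\|>C\sqrt{dv}+x\big)\le2d\exp\big(-x^2/(Cb^2)\big).$$

Section 8 uses this with $v=b=1/p$ and $x$ a large constant times $\sqrt{\log n}/p$.
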